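# When is robustness "automatic" in polynomial time? A characterization for regular simulable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider models with parameter space $\mathbf R^d$ that can be simulated in polynomial time and are regular. Regularity means that the likelihood ratio is smooth in mean square and that the fourth moments of the score have a sum-of-squares bound, as they do for every sub-Gaussian score. Neither the likelihood nor the score need be computable. Observations are i.i.d., and all constants are independent of $d$.

Three properties of such models are equivalent. (i) Polynomial-time estimators can achieve bias $o(\sqrt\varepsilon)$ under a fraction $\varepsilon$ of gross errors. (ii) They can achieve bias tending to 0 with $\varepsilon$, and some polynomial-time estimator, robust or not, is efficient up to a constant. (iii) One estimator, not told $\varepsilon$, has the optimal error $O(\varepsilon+\delta)$ for all small $\varepsilon$ and runs in time polynomial in $d$ and $1/\delta$.

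The best computable bias is therefore either of order $\varepsilon$ or at least of order $\sqrt\varepsilon$. The proofs treat a given estimator as a black box and build a minimum distance estimate from it. With higher moment bounds and a starting value, the order $\varepsilon$ is also attained over variation neighborhoods, in polynomial time for each fixed $\varepsilon$.

*Key words and phrases.* Minimum distance, gross-error sensitivity, efficiency, gauge, simulation, sum of squares.

## 1. Introduction

Donoho and Liu (1988) showed that a robust estimator need not be invented afresh for each model. The minimum distance (MD) functional is nearly bias-optimal in any model, much as maximum likelihood is efficient in any regular one. They left open how to compute it.

Does robustness remain automatic when the estimator must run in polynomial time? Algorithms with dimension-free bias are now known for many problems. Those with bias of nearly optimal order rely on explicit statistics with light tails or other special structure. The general-purpose ones have bias of order $\sqrt\varepsilon$.

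We compare two things one might ask of a computable estimator of a $d$-dimensional parameter.

(1) *Efficiency up to a constant.* At the model, its error in each direction is $O(n^{-1/2})$.

(2) *Finite sensitivity.* Under a fraction $\varepsilon$ of gross errors, its bias is $O(\varepsilon)$.

In both cases the constant must be free of $d$. A given estimator may satisfy (1) and fail (2), as the sample mean does. Our subject is the existence of such estimators. In regular models that can be simulated, and given a starting value within a small constant of the truth, we prove the following.

- Any polynomial-time estimator with property (1) can be converted into one with property (2).
- Any polynomial-time estimator with property (2) can be converted into one with property (1).
- Bias at most $c\sqrt\varepsilon$ at a single level $\varepsilon$, for an explicit $c$, is enough to obtain both.

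The conversions only run the given estimator and the simulator. The starting value cannot be dispensed with, and Theorem 4.4 accounts for it through qualitative robustness.

*Contents of this paper.* Sections 2 and 3 describe the models and the criteria. Section 4 introduces a computable version of the Donoho–Liu gauge and states the main results. Section 5 treats variation neighborhoods, Section 6 is a discussion, and Section 7 contains the proofs.

*An application.* A well-posed method of moments supplies everything the conversions need.

**Proposition 1.1.** *Let the model be regular and simulable. Let the parameter set $\Theta$ be closed and convex, with polynomial diameter and polynomial-time projection. Suppose a polynomial-time statistic $S$ with values in $\mathbf R^d$ has mean $m(t)$ under $P_t$, and that*
$$\operatorname{Cov}_t S\preceq KI,\qquad \langle m(t)-m(t'),t-t'\rangle\ge |t-t'|^2/K$$
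*on the neighborhood $\Theta^+$ of Section 2. Then there are constants $C,\varepsilon_1>0$ and an estimator, running in time $\mathrm{poly}(d,1/\delta)$, with error $C(\varepsilon+\delta)$ at every gross-error level $\varepsilon\le\varepsilon_1$.*

This covers simulable exponential families with well-conditioned sub-Gaussian sufficient statistics. It also covers $X=\varphi(\theta+G)+Z$, where $G$ is standard normal, $\varphi$ is computable, Lipschitz and strongly monotone, and $Z$ is any independent simulable noise with bounded covariance. For means of general bounded-covariance distributions, bias of order $\sqrt\varepsilon$ is unavoidable. The improvement here comes from the tails of the score, although the score is never evaluated.

Our polynomials have high degree and our constants are large. The results concern what can be computed in principle.

## 2. Background on models and computation

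Write $Pf=\int f\,dP$, and let $\|f\|_t$ be the norm of $L_2(P_t)$.

*Models.* For each $d$ we have a set $\Theta\subset\mathbf R^d$ and probabilities $P_t$ on some measurable space. They are defined for $t$ in
$$\Theta^+=\{t:\operatorname{dist}(t,\Theta)<2/\kappa\},$$
where $\kappa\ge1$ does not depend on $d$. Call $t$ *admissible* if $\operatorname{dist}(t,\Theta)\le1/\kappa$.

The model is *regular* if each $t\in\Theta^+$ has a score $s_t$ with two properties.

**(R1)** If $|h|\le1/\kappa$ and $t+h\in\Theta^+$, then $P_{t+h}\ll P_t$ and
$$\|dP_{t+h}/dP_t-1-\langle h,s_t\rangle\|_t\le\kappa|h|^2 .$$

**(R2)** For $j=2$, the polynomial
$$u\mapsto(\kappa j/2)^{2j}|u|^{2j}-P_t\langle u,s_t\rangle^{2j}$$
is a sum of squares of polynomials.

The model is *strongly regular* if (R2) holds for all $j\ge2$. In either case $P_t\langle u,s_t\rangle^4\le\kappa^4$ for unit $u$. For $h$ as in (R1),
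$$|(P_{t+h}-P_t)f-P_t(f\langle h,s_t\rangle)|\le\kappa|h|^2\|f\|_t,\qquad |(P_{t+h}-P_t)f|\le2\kappa|h|\,\|f\|_t. \tag{2.1}$$

*Examples.* Diakonikolas, Hopkins, Pensia and Tiegel (2024, Theorem 1.6) prove the following: if $s$ is centered and $\sigma$-sub-Gaussian, then $(C\sigma\sqrt p)^p|u|^p-E\langle u,s\rangle^p$ is a sum of squares for every even $p$, with $C$ absolute. So uniformly sub-Gaussian scores satisfy (R2) for all $j$. An exponential family whose centered sufficient statistic is uniformly sub-Gaussian also satisfies (R1), by Taylor's formula.

Regularity is preserved when an observation $Z$ is replaced by any randomized function $X$ of it that does not involve the parameter. Likelihood ratios and scores become conditional expectations, which gives (R1). For (R2), the binary form $x^{2j}-y^{2j}-2jy^{2j-1}(x-y)$ is nonnegative and hence a sum of squares. Substitute $x=\langle u,s(Z)\rangle$ and $y=\langle u,E[s(Z)\mid X]\rangle$, and take expectations. Latent variables, censoring and arbitrary measurement noise are therefore allowed.

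*Computation.* Algorithms are randomized and use real arithmetic. Constants never depend on $d$ and may be built into an algorithm. The model is *simulable* if one can draw from $P_t$ in time $\mathrm{poly}(d)$. **From here on, the model is regular and simulable.**

## 3. Background on quantitative robustness

The observations are i.i.d. from
$$Q=(1-\varepsilon)P_\theta+\varepsilon B, \tag{3.1}$$
where $B$ is an arbitrary probability. An estimator $A$ has *error $b$ at level $\varepsilon$* if $|A-\theta|\le b$ with probability at least $9/10$, for all $d$, all $\theta\in\Theta$ and all $B$. The polynomial-time counterpart of the bias–distortion curve is
$$b_{\rm poly}(\varepsilon)=\inf\{b:\text{ some estimator running in time }\mathrm{poly}(d)\text{ has error } b\text{ at level }\varepsilon\}.$$
The estimator and its polynomial may depend on $\varepsilon$ and $b$. Reading observations counts toward the time. The curve is nondecreasing, and $b_{\rm poly}(0+)=0$ is a computable, dimension-free form of qualitative robustness.

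By (2.1), the variation distance between $P_t$ and $P_{t+h}$ is at most $\kappa|h|$. Their neighborhoods (3.1) therefore meet when $|h|=\varepsilon/\kappa$. So for $\Theta=\mathbf R^d$, every estimator, computable or not, has error
$$b\ge\varepsilon/(2\kappa). \tag{3.2}$$

An estimator $A_n$ based on $n$ observations is *efficient up to a constant* if there is a $V$ such that
$$P_\theta^n\bigl\{|\langle u,A_n-\theta\rangle|\le\sqrt{V/n}\bigr\}\ge9/10 \tag{3.3}$$
for all $d$, all $\theta\in\Theta$, each unit $u$ and all $n\ge\mathrm{poly}(d)$. The Fisher information is at most $\kappa^2I$, so this is within a constant factor of the information bound. Here polynomial time means $\mathrm{poly}(n,d)$.

## 4. Bias optimality in polynomial time

### 4.1. The computable gauge

The Donoho–Liu gauge converts distance between distributions into distance between parameters. For variation distance, its slope at 0 is governed by
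$$\min_{|u|=1}\ \sup_{|f|\le1}P_t(f\langle u,s_t\rangle).$$
The best $f$ is the sign of $\langle u,s_t\rangle$, which may be out of reach. We restrict attention to functions that can be found.

**Definition.** The model has *computable tests of slope $a>0$* if there is an algorithm with the following property. Given an admissible $t$, a unit $u$ and $\beta>0$, it produces with probability at least $1-\beta$ a function $f$ such that
$$|f|\le1,\qquad P_t(f\langle u,s_t\rangle)\ge a .$$
Producing $f$ and evaluating $f$ each take time $\mathrm{poly}(d,\log(1/\beta))$.

Such a test uses one observation and one known direction. An estimator must cope with all directions at once.

### 4.2. From estimators to tests

**Proposition 4.1.** *Suppose a polynomial-time estimator has error $b$ at some level $\varepsilon\in(0,1)$, for all parameters in $\Theta^+$, and that $b\le\sqrt\varepsilon/(6\kappa)$. Then the model has computable tests of slope $\varepsilon/(12b)$.*

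**Proposition 4.2.** *Suppose a polynomial-time estimator satisfies (3.3) for all parameters in $\Theta^+$. Then the model has computable tests with a slope depending only on $V$ and $\kappa$.*

No smoothness or asymptotic linearity is required of either estimator.

### 4.3. From tests to estimators

**Proposition 4.3.** *Suppose the model has computable tests of slope $a$. There are $r_0,C>0$, depending only on $a$ and $\kappa$, such that the following hold whenever a point within $r_0$ of $\theta\in\Theta$ is given.*

(a) *There is an estimator, not depending on $\varepsilon$, that runs in time $\mathrm{poly}(d,1/\delta,\log(1/\beta))$. Under (3.1) it satisfies $|\hat\theta-\theta|\le C(\varepsilon+\delta)$ with probability at least $1-\beta$.*

(b) *There is a polynomial-time estimator based on $n\ge\mathrm{poly}(d)$ observations from $P_\theta$. For each unit $u$, it satisfies $|\langle u,\hat\theta-\theta\rangle|\le31/(a\sqrt n)$ with probability at least $0.94$.*

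The estimator in (a) repeats four operations at its current value $t$.

1. Combine $O(d)$ tests into a vector estimating function $Y$ with bounded covariance.
2. Compress $Y$ to a function $\Psi$ that has bounded fourth moments and is still correlated with the score.
3. Find a weight $w$ that discounts regions where the data have more spread than simulations from $P_t$.
4. Fit the linearized model by minimum distance in the Hilbertian seminorm $D\mapsto|\int w\Psi\,dD|$.

The metric is thus constructed from the model and the data.

### 4.4. The characterization

**Theorem 4.4.** *For a regular simulable model with $\Theta=\mathbf R^d$, the following are equivalent.*

(i) $\liminf_{\varepsilon\to0}b_{\rm poly}(\varepsilon)/\sqrt\varepsilon=0$.

(ii) *$b_{\rm poly}(0+)=0$, and some polynomial-time estimator is efficient up to a constant.*

(iii) *There are constants $C,\varepsilon_1>0$ and one estimator, running in time $\mathrm{poly}(d,1/\delta)$, with error $C(\varepsilon+\delta)$ at every level $\varepsilon\le\varepsilon_1$.*

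Combining the theorem with (3.2) gives a gap.

**Corollary 1.** *For such a model, as $\varepsilon\to0$, either $b_{\rm poly}(\varepsilon)\asymp\varepsilon$ or $b_{\rm poly}(\varepsilon)\ge c\sqrt\varepsilon$ for some $c>0$.*

For instance, an algorithm with error $\varepsilon^{0.51}$ and running time $d^{1/\varepsilon}$ implies one with error $O(\varepsilon)$ and running time $\mathrm{poly}(d,1/\varepsilon)$.

Neither half of (ii) can be omitted. Take $P_\theta$ normal with identity covariance and mean $(g(\theta_1),\theta_2,\dots,\theta_d)$.

- If $g(x)=x|x|/(1+|x|)$, then $b_{\rm poly}(\varepsilon)\asymp\sqrt\varepsilon$. This also shows that the gap cannot be widened.
- If $g(x)=(\cos x,\sin x,x/d)$, then (3.3) is attainable for $n\ge Cd^2$. But $b_{\rm poly}\equiv\infty$, because $\theta_1$ and $\theta_1+2\pi j$ can be confused whenever $2\pi j/d\le\varepsilon$.

## 5. Generalization to variation neighborhoods

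Variation neighborhoods allow mass to be deleted as well as added.

**Proposition 5.1.** *Suppose the model is strongly regular and has computable tests of slope $a$. There are $r_0,C>0$, depending only on $a$ and $\kappa$, with the following property. Let $Q$ be within variation distance $\varepsilon\le1/2$ of $P_\theta$, $\theta\in\Theta$. Given $\varepsilon$ and a point within $r_0$ of $\theta$, one can find $\hat\theta$ with $|\hat\theta-\theta|\le C\varepsilon$, with probability at least $0.99$. The time is $(kd)^{O(k)}$, where $k=2\lceil\log_2(1/\varepsilon)\rceil$.*

Some growth of the exponent is to be expected. For statistical query algorithms it is necessary even for the normal mean (Diakonikolas, Kane and Stewart, 2017).

## 6. Discussion

### 6.1. Implications

Once a starting value is available, the two design problems of Section 1 are the same problem. An algorithm for either one solves the other, and a hardness result for either one applies to both.

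For an $M$-estimator, the asymptotic standard deviation is at most the gross-error sensitivity. Propositions 4.1 and 4.3(b) give an analog for arbitrary algorithms. Under their hypotheses, error $b$ at level $\varepsilon$ yields another algorithm with directional error $372(b/\varepsilon)/\sqrt n$.

We do not know whether (R2) can be weakened to an ordinary fourth moment bound. Its sum-of-squares form is used only in Lemma 7.3.

### 6.2. Innovations

Computable tests play the role of the gauge: they are necessary for good estimation and, locally, sufficient for it.

Lemma 7.3 is a high-dimensional substitute for truncating an influence function. Ordinary truncation cannot suffice, since locally linear estimators have sensitivity that grows with dimension (He and Simpson, 1993). The lemma shows that light tails of the score can be transferred to any bounded-covariance statistic correlated with it, even when the score is unknown.

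### 6.3. Relation to earlier work

Polynomial-time robust estimation in high dimensions began with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Error $O(\varepsilon)$ under gross errors was obtained for the normal mean by Diakonikolas et al. (2018), and for normal regression by Diakonikolas, Kane, Pensia and Pittas (2023). Our third operation is a filter in this tradition. Diakonikolas, Kane, Stewart and Sun (2021) use simulation and filtering to obtain $O(\varepsilon\log(1/\varepsilon))$ in well-behaved exponential families, against a stronger adversary. There the score is explicit. The general method of Diakonikolas et al. (2019) gives $O(\sqrt\varepsilon)$.

Sum-of-squares moment bounds entered the subject through Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018). Novikov, Steurer and Tiegel (2023) apply fixed transformations to product and elliptical laws to obtain such bounds. In the product case they reach $O(\varepsilon)$ in quasi-polynomial time. Our transformation is learned by simulation.

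Robust estimation by simulation goes back at least to Genton and Ronchetti (2003). Recent proposals include Bharti et al. (2026) and Jacobs et al. (2026). Fearnhead and Prangle (2012) learn summary statistics by regression, and Gao et al. (2019) use trained discriminators in MD estimation. We know of no equivalence like Theorem 4.4 in this literature.

The proof of Proposition 4.1 combines the hybrid argument of cryptography with a version of the hard-core lemma (Impagliazzo, 1995; Holenstein, 2005; Maurer and Tessaro, 2010). Marcussen, Putterman and Vadhan (2025) relate the sample complexity of computationally bounded testing to a Hellinger-type distance. Proposition 4.2 uses the projection of Hájek (1968), and Proposition 4.3(b) is Le Cam's one-step method. For adaptation to unknown $\varepsilon$, compare Jain, Orlitsky and Ravindrakumar (2022).

## 7. Proofs of results

*Numerical conventions.* Let $f$ be polynomially bounded and computable in polynomial time. Then $Qf$ and $P_tf$ can be estimated to accuracy $\zeta$, from fresh observations or simulations, in time $\mathrm{poly}(d,1/\zeta,\log(1/\beta))$. The same is true of the vector $P_t(fs_t)$. Indeed, by (2.1), its $i$th coordinate differs from $(P_{t+\tau e_i}-P_t)f/\tau$ by at most $\kappa\tau\sup|f|$.

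We work on the event that all such estimates are accurate and all calls for tests succeed. A union bound makes this event as likely as required. Decisions are always between overlapping alternatives, so inverse polynomial accuracy suffices to make them.

**Proof of Proposition 4.1.** Let the estimator $A$ use $m=\mathrm{poly}(d)$ observations. Put
$$P=P_t,\qquad P'=P_{t+3bu},\qquad \nu=(P+P')/2,\qquad \gamma=\min\{1/(2m),\varepsilon/5\}.$$
For a bounded function $F$, let $\bar F$ be its truncation to $[-1,1]$. Let $e=F-\bar F$, and let $p_\pm=\nu e_\pm$ be the integrals of its positive and negative parts. Define
$$\Xi(F)=(1-\varepsilon)(P'-P)F-\tfrac12\nu e^2,\qquad D_F(g)=(1-\varepsilon)(P'-P)g-\nu(eg).$$
Since $|P'-P|\le2\nu$, we have $\Xi(F)\le2+\nu(2|e|-e^2/2)\le4$. Since $x\mapsto x-\bar x$ is 1-Lipschitz,
$$\Xi(F+\gamma g)\ge\Xi(F)+\gamma D_F(g)-\gamma^2/2\qquad\text{if }|g|\le1. \tag{7.1}$$

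Start with $F=0$. Stop on confirming that $(P'-P)\bar F\ge\varepsilon/2$. Otherwise we know that $(P'-P)\bar F\le3\varepsilon/5$. In that event we find $g$ with $|g|\le1$ and $D_F(g)\ge\gamma$, as follows, and replace $F$ by $F+\gamma g$.

*Case 1: $p_++p_-\ge4\varepsilon/5$.* Take $g=-\bar F$. Because $e\bar F=|e|$, we get $D_F(g)\ge4\varepsilon/5-3\varepsilon/5\ge\gamma$.

*Case 2: $p_++p_-\le\varepsilon$.* The probabilities
$$Q=(1-\varepsilon)P+e_+\nu+(\varepsilon-p_+)\nu,\qquad Q'=(1-\varepsilon)P'+e_-\nu+(\varepsilon-p_-)\nu$$
are contaminations of $P$ and $P'$ at level $\varepsilon$. So the test $\phi=1\{\langle u,A-t\rangle>3b/2\}$ has mean at most $1/10$ under $Q^m$ and at least $9/10$ under $Q'^m$.

Choose $i$ uniformly from $\{1,\dots,m\}$. Let $g_0(x)$ be the mean of $\phi$ when observation $i$ equals $x$, earlier observations come from $Q'$, and later ones come from $Q$. Telescoping over $i$ gives
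$$D_F(g_0-\nu g_0)=(Q'-Q)g_0\ge4/(5m).$$

Draw $\mathrm{poly}(m,\log(1/\beta))$ independent copies of $i$, the other observations and the coins of $A$, and store them. Replace $g_0$ by the corresponding average, and center this average by an estimate of its $\nu$-mean. By Hoeffding's inequality, the resulting $g$ has $D_F(g)\ge1/(2m)$ with high probability.

It is enough here to sample $Q$ and $Q'$ to inverse polynomial accuracy in variation. To do so, estimate $p_\pm$, omit a component $e_\pm\nu$ if its mass is negligible, and otherwise sample it by rejection from $\nu$.

By (7.1), each round raises $\Xi$ by at least $\gamma^2/2$. So there are at most $8/\gamma^2$ rounds, and $|F|\le8/\gamma$ throughout. Rejection sampling therefore has polynomial cost. Because the drawn observations are stored, each round adds only polynomially many calls of $A$ to the cost of evaluating $F$.

At termination, (2.1) gives
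$$3b\,P_t(\bar F\langle u,s_t\rangle)\ge\varepsilon/2-9\kappa b^2\ge\varepsilon/4 .\qquad\square$$

**Lemma 7.1.** *Let $|u|=1$, $\|f\|_t\le1$ and $P_t(f\langle u,s_t\rangle)\ge c>0$. Truncate $f$ at $\pm M$, where $M=(2\kappa/c)^2$, and divide by $M$. The result is a test of slope at least $c^3/(8\kappa^2)$.*

**Proof.** By Hölder's inequality, truncation changes $P_t(f\langle u,s_t\rangle)$ by at most
$$\|f\|_t\,\kappa\,P_t\{|f|>M\}^{1/4}\le\kappa M^{-1/2}=c/2.\qquad\square$$

**Proof of Proposition 4.2.** Assume $V\ge1$. Take a polynomial sample size $m$ at which (3.3) holds and which exceeds a large constant depending on $V$ and $\kappa$. Put $\ell=3\sqrt{V/m}$. Let $\phi=1\{\langle u,A_m-t\rangle>\ell/2\}$, with the observations randomly permuted first.

Write $t_\tau=t+\tau u$, and let $\pi(\tau)$ be the mean of $\phi$ under $P_{t_\tau}^m$. Then $\pi(\ell)-\pi(0)\ge4/5$. Set
$$f_\tau(x)=\sqrt m\,\bigl(E_{t_\tau}[\phi\mid X_1=x]-\pi(\tau)\bigr),\qquad c(\tau)=P_{t_\tau}(f_\tau\langle u,s_{t_\tau}\rangle).$$
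The $m$ centered conditional expectations of $\phi$ given single observations are projections onto orthogonal subspaces. Hence $\|f_\tau\|_{t_\tau}^2\le\operatorname{Var}\phi\le1/4$, and $|c(\tau)|\le\kappa$.

Applying (R1) to each factor of the product measure gives $\pi'(\tau)=\sqrt m\,c(\tau)$. The average of $c$ over $[0,\ell]$ is therefore at least $4/(15\sqrt V)\ge2c_0$, where $c_0=1/(8\sqrt V)$. A uniformly chosen $\tau$ has $c(\tau)\ge c_0$ with probability at least $c_0/\kappa$.

Replace the expectations in $f_\tau$ by averages over $N$ stored simulations. The expected squared $L_2$ error is at most $m/N$. For $N=O(m)$, the error is at most $c_0/(2\kappa)$ with probability at least $1/2$. The resulting function has norm at most 1 and inner product at least $c_0/2$ with $\langle u,s_{t_\tau}\rangle$. Lemma 7.1 turns it into a test at $t_\tau$ with slope $c_1=c_0^3/(64\kappa^2)$.

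Apply (2.1) from $t$ to $t_\tau$ and from $t_\tau$ to $t$. The slopes of this test at the two points differ by at most $2\kappa\ell$, which is at most $c_1/2$ by the choice of $m$.

Thus one attempt gives slope $c_1/2$ at $t$ with constant probability. Make $O(\log(2/\beta))$ attempts, estimate their slopes, and return one confirmed to have slope at least $c_1/4$. $\square$

In the next three lemmas, $t$ is admissible and $s=s_t$.

**Lemma 7.2.** *Given computable tests of slope $a$, one can construct in time $\mathrm{poly}(d,1/\zeta)$ a function $Y$ with values in $\mathbf R^d$ such that*
$$\sup|Y|\le\mathrm{poly}(d),\qquad P_t(YY^{\mathsf T})\preceq(9/a^2)I,\qquad \|P_t(Ys^{\mathsf T})-I\|_{\rm op}\le\zeta .$$

**Proof.** For a list $\mathbf f=(f_1,\dots,f_j)^{\mathsf T}$ of tests, put
$$\Gamma=P_t(\mathbf f\mathbf f^{\mathsf T}),\qquad U=P_t(s\mathbf f^{\mathsf T}),\qquad \mathcal I_j=U(\Gamma+I)^{-1}U^{\mathsf T},$$
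with $\mathcal I_0=0$. Then
$$u^{\mathsf T}\mathcal I_ju=\max_c\bigl\{2P_t(\langle u,s\rangle\langle c,\mathbf f\rangle)-P_t\langle c,\mathbf f\rangle^2-|c|^2\bigr\}.$$
It follows that $\mathcal I_j\preceq\mathcal I_{j+1}\preceq\kappa^2I$. If the list contains a test for the direction $u$, giving that test the coefficient $a/2$ shows that $u^{\mathsf T}\mathcal I_ju\ge a^2/2$.

At each stage, either confirm that $\mathcal I_j\succeq(a^2/8)I$ and stop, or find a unit $u$ with $u^{\mathsf T}\mathcal I_ju\le a^2/4$ and append a test for it. Each addition raises the trace by at least $a^2/4$, so there are at most $4\kappa^2d/a^2$ additions.

At the end, $Y=\mathcal I_j^{-1}U(\Gamma+I)^{-1}\mathbf f$ satisfies
$$P_t(Ys^{\mathsf T})=I,\qquad P_t(YY^{\mathsf T})\preceq\mathcal I_j^{-1}\preceq(8/a^2)I.$$
Both inverses in $Y$ have bounded norm. Using estimates of $\Gamma$ and $U$ therefore gives the stated bounds. $\square$

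For $k\ge2$, let $\mathcal E_k$ be the set of linear functionals $\tilde E$ on polynomials in $u\in\mathbf R^d$ of degree at most $2k$ such that
$$\tilde E1=1,\qquad \tilde Ep^2\ge0\quad(\deg p\le k),\qquad \tilde E|u|^{2j}\le1\quad(j\le k).$$
Evaluation at a unit vector belongs to $\mathcal E_k$.

Use the values on nonconstant monomials as coordinates. They lie in $[-1,1]$: expand $|u|^{2j}$ to bound the squared monomials, and use the Cauchy–Schwarz inequality for the rest. The set also contains a ball of radius $(kd)^{-O(k)}$ about the moments of $N(0,I/(2d+4k))$. Linear optimization over $\mathcal E_k$ and projection onto it are thus well-bounded semidefinite programs of size $(kd)^{O(k)}$.

Put
$$H(x)=24\sum_{j=2}^k\frac{x^{2j}}{(2j)!}.$$
For $k=2$ this is $x^4$.

**Lemma 7.3 (compression).** *Assume (R2) for $2\le j\le k$. Let $Y$ be as in Lemma 7.2 with $\zeta\le1/16$, and put $V=\max(1,9/a^2)$ and $R=9\kappa^3V^2$. Let $Q$ be any distribution from which observations are available. In time $(kd)^{O(k)}$ one can construct a randomized function $\Psi$ with $|\Psi|\le R\sqrt d$ such that*
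$$P_t(\langle u,\Psi\rangle\langle u,s\rangle)\ge1/4\qquad\text{for all unit }u, \tag{7.2}$$
$$(P_t+Q)\,\tilde EH(\langle u,\Psi\rangle/R)\le3\qquad\text{for all }\tilde E\in\mathcal E_k. \tag{7.3}$$

**Proof.** We first satisfy one constraint of each kind. Fix $\tilde E\in\mathcal E_k$ and a matrix $W\succeq0$ of trace 1. Write $\langle x,y\rangle_W=x^{\mathsf T}Wy$.

The function $\Phi(z)=\tilde EH(\langle u,z\rangle)$ is convex, because $H''(\langle u,z\rangle)\langle u,v\rangle^2$ is a sum of squares in $u$ for each $v$. Let
$$\mathcal K=\{z:\Phi(z)\le1,\ |z|\le\sqrt d\}.$$
This convex set contains the ball of radius $1/(2\sqrt d)$ about 0.

By (R2) and $(2j)!\ge(2j/\mathrm e)^{2j}$,
$$P_t\Phi\bigl(s/(2\kappa)\bigr)\le24\sum_{j\ge2}(\mathrm e/8)^{2j}<1 .$$
Each homogeneous term of $\Phi$ is nonnegative and has degree at least 4. Also $P_t|s|^2\le\kappa^2d$. Markov's inequality therefore gives
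$$P_t\{s\notin\lambda\mathcal K\}\le5\kappa^2/\lambda^2\qquad(\lambda\ge2\kappa). \tag{7.4}$$

Let $\psi$ be a point of $R\mathcal K$ nearest to $Y$ in the seminorm $|\cdot|_W$, and put $\rho=Y-\psi$. Then
$$\langle\rho,z\rangle_W\le\langle\rho,\psi\rangle_W\le|Y|_W^2/4\qquad(z\in R\mathcal K). \tag{7.5}$$
Taking $z=0$ shows that $|\rho|_W\le|Y|_W$.

If $s\in(R/V)\mathcal K$, then (7.5) gives $\langle\rho,s\rangle_W\le|Y|_W^2/(4V)$. Otherwise we use
$$\langle\rho,s\rangle_W\le|Y|_W|s|_W\le|Y|_W^2/(4V)+V|s|_W^2 .$$
We have $P_t|Y|_W^2\le V$ and $P_t|s|_W^4\le\kappa^4$. By (7.4) and the Cauchy–Schwarz inequality,
$$P_t\langle\rho,s\rangle_W\le\tfrac14+\sqrt5\,\kappa^3V^2/R\le\tfrac12 .$$
Consequently
$$P_t\langle\psi,s\rangle_W\ge7/16,\qquad (P_t+Q)\Phi(\psi/R)\le2. \tag{7.6}$$

To satisfy all constraints together, we use online projected gradient ascent (Zinkevich, 2003). On a convex set of diameter $\Delta$, it chooses points $\omega_i$ such that
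$$\max_\omega\frac1T\sum_{i=1}^T\langle\omega-\omega_i,v_i\rangle\le\frac{G\Delta}{\sqrt T}$$
for any vectors with $|v_i|\le G$, even if $v_i$ is chosen after $\omega_i$.

Run it on the matrices $W$ and, separately, on $\mathcal E_k$. In round $i$, form $\psi_i$ from the current pair $(W_i,\tilde E_i)$. Give the first procedure minus the symmetric part of $P_t(\psi_is^{\mathsf T})$. Give the second the coefficients of the polynomial $u\mapsto(P_t+Q)H(\langle u,\psi_i\rangle/R)$.

All norms and diameters are at most $(kd)^{O(k)}$. So $T=(kd)^{O(k)}$ rounds make both right-hand sides at most $1/8$. Let $\Psi=\psi_i$, with $i$ uniform on $\{1,\dots,T\}$ and independent of the observation. Averaging (7.6), and comparing with $W=uu^{\mathsf T}$ and with each $\tilde E$, gives (7.2) and (7.3) with at least $1/16$ to spare.

That margin absorbs the numerical errors. In particular, the ellipsoid method finds $\psi\in R\mathcal K$ whose squared distance is within $\eta^2$ of the minimum. Such a point satisfies the first inequality of (7.5) up to an additive $2R\sqrt d\,\eta$. $\square$

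We regard the random index in $\Psi$ as part of the observation. This preserves (2.1), (3.1) and variation distances.

**Lemma 7.4.** *Assume computable tests of slope $a$. Suppose (3.1) holds, $|\theta-t|\le r\le1/\kappa$ and $0<\varepsilon\le r/2$, with $r$ and $\varepsilon$ given. In time $\mathrm{poly}(d,1/\varepsilon)$ one can find $t'$ with*
$$|t'-\theta|\le C_1\bigl(r^2+\sqrt{\varepsilon r}\bigr),$$
*where $C_1$ depends only on $a$ and $\kappa$.*

**Proof.** Take $\Psi$ from Lemma 7.3 with $k=2$. Then $P_t\langle u,\Psi\rangle^4\le M^4$ for unit $u$, where $M=3^{1/4}R$. Put
$$N=(8M\kappa)^2,\qquad \Lambda=(N+2\kappa)M^2,$$
$$D=Q-(1-\varepsilon)P_t=(1-\varepsilon)(P_\theta-P_t)+\varepsilon B .$$
Integrals against $D$ can be estimated. For every weight $0\le w\le1$ and unit $u$, (2.1) gives
$$|D(w\langle u,\Psi\rangle^2)-\varepsilon B(w\langle u,\Psi\rangle^2)|\le2\kappa M^2r. \tag{7.7}$$

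Start with $w=1$. Either confirm that $D(w\Psi\Psi^{\mathsf T})\preceq2\Lambda rI$ and stop, or find a unit $u$ with $D(w\langle u,\Psi\rangle^2)\ge\Lambda r$. In the second case, (7.7) and $r\ge\varepsilon$ imply
$$B(w\langle u,\Psi\rangle^2)\ge NM^2\ge N\,P_t(w\langle u,\Psi\rangle^2).$$
Replace $w$ by $w\bigl(1-\langle u,\Psi\rangle^2/(R^2d)\bigr)$ and repeat.

Each update lowers $Bw$ by at least $1/d$, and by at least $N$ times the decrease in $P_tw$. Hence there are at most $d$ updates. At the end,
$$P_t(1-w)\le1/N,\qquad \varepsilon B(w\Psi\Psi^{\mathsf T})\preceq3\Lambda rI .$$
The second inequality gives $|\varepsilon B(w\Psi)|\le\sqrt{3\Lambda\varepsilon r}$.

Let $J=P_t(w\Psi s^{\mathsf T})$. By (7.2) and Hölder's inequality, for unit $u$,
$$u^{\mathsf T}Ju\ge\tfrac14-M\kappa/\sqrt N=\tfrac18 .$$
So $\|J^{-1}\|_{\rm op}\le8$. By (2.1),
$$|D(w\Psi)-(1-\varepsilon)J(\theta-t)|\le\kappa Mr^2+\sqrt{3\Lambda\varepsilon r}.$$
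Take $t'=t+J^{-1}D(w\Psi)/(1-\varepsilon)$, computed to accuracy $\varepsilon$. $\square$

**Proof of Proposition 4.3(a).** Choose $r_0\le\min\{1/(5\kappa),1/(4C_1)\}$ and $C_2=\max(2,16C_1^2)$. Put $r_j=2^{-j}r_0$, and let $t_0$ be the starting value.

While $r_j\ge\delta$, obtain $t_{j+1}$ from $t_j$ by Lemma 7.4, with radius $r_j$ and nominal level $r_j/C_2$. Set $t_{j+1}=t_j$ if that procedure exceeds its time bound, fails to return a value, or proposes a step longer than $2r_j$.

As long as $r_j/C_2\ge\varepsilon$, the distribution $Q$ has the form (3.1) at the nominal level. So $|t_j-\theta|\le r_j$ implies $|t_{j+1}-\theta|\le r_j/2$.

Let $j$ be the first index with $r_j<\max(C_2\varepsilon,\delta)$. Then $|t_j-\theta|\le r_j$, and all later steps have total length at most $4r_j$. Every iterate is admissible, and the final error is at most $5(C_2\varepsilon+\delta)$. $\square$

**Proof of Proposition 4.3(b).** Put $v=9/a^2$, and decrease $r_0$ so that $\kappa\sqrt v\,r_0\le1/4$. At the current $t$, construct $Y$ by Lemma 7.2 with $\zeta=1/n$. Move to $t+\bar Y-P_tY$, where $\bar Y$ is the mean over a fresh block of observations and $P_tY$ is computed to accuracy $1/n$.

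Write $h=\theta-t$. By (2.1), the new error differs from $\bar Y-P_\theta Y$ by at most
$$(1+|h|)/n+\kappa\sqrt v\,|h|^2 . \tag{7.8}$$

Use half the sample for $\lceil\log_2n\rceil$ steps with equal blocks. By Hoeffding's inequality, with probability at least $0.99$ all their sampling errors are at most $\mathrm{poly}(d)\log n/\sqrt n$. Each step then halves $|h|$, up to an error of that order. Afterward $|h|\le\mathrm{poly}(d)\log n/\sqrt n$.

Use the other half for one last step. For $n\ge\mathrm{poly}(d)$, the quantity (7.8) is at most $1/(a\sqrt n)$, and
$$P_\theta\langle u,Y\rangle^2\le v+2\kappa|h|\sup|Y|^2\le2v .$$
By Chebyshev's inequality, $|\langle u,\bar Y-P_\theta Y\rangle|\le10\sqrt{v/n}=30/(a\sqrt n)$, except with probability $0.04$. Allow a further $0.01$ for failures of simulation. $\square$

**Proof of Theorem 4.4.** Suppose first that $b_{\rm poly}(0+)=0$, and let $r_0>0$ be given. Some polynomial-time estimator has error $r_0/3$ at some level $\varepsilon_1>0$. Run it a constant number of times on fresh data, and select an output within $2r_0/3$ of more than half the outputs. With probability at least $0.99$, the selected point is within $r_0$ of $\theta$. This holds at every level $\varepsilon\le\varepsilon_1$, so it supplies the starting value in Proposition 4.3.

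(i) implies (ii). Monotonicity gives $b_{\rm poly}(0+)=0$. At some level $b_{\rm poly}(\varepsilon)<\sqrt\varepsilon/(6\kappa)$, so Proposition 4.1 gives computable tests. Apply Proposition 4.3(b).

(ii) implies (iii). Proposition 4.2 gives computable tests. Apply Proposition 4.3(a).

(iii) implies (i). Take $\delta=\varepsilon$. $\square$

**Proof of Proposition 5.1.** Let $R$ be as in Lemma 7.3, and put $L=16\kappa R^2$. Neither depends on $k$. We may assume that $\varepsilon$ is below a small constant, and in particular that $L\varepsilon\le1/(16\kappa)$. Otherwise the starting value already has error $O(\varepsilon)$.

At the current $t$, construct $\Psi$ by Lemma 7.3. Let $g$ be the Taylor polynomial of $L\sin(x/L)$ of degree $k-1$, and let $q(x)=L(x/L)^k/k!$. Since $k$ is even,
$$|g(x)|\le L+q(x),\qquad |g(x)-x|\le x^2/(2L)+q(x). \tag{7.9}$$
By (7.3), for all $\tilde E\in\mathcal E_k$,
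$$(P_t+Q)\tilde E\,q(\langle u,\Psi\rangle)^2\le L^2\binom{2k}{k}(R/L)^{2k}\le L^2\varepsilon^2 . \tag{7.10}$$

Define a seminorm on signed measures, and a linearized model, by
$$\|D\|=\max_{\tilde E\in\mathcal E_k}\Bigl|\int\tilde Eg(\langle u,\Psi\rangle)\,dD\Bigr|,\qquad P^h=(1+\langle h,s_t\rangle)P_t .$$
For a unit vector $u$, (7.3), (7.9) and (7.10) give
$$\|g(\langle u,\Psi\rangle)-\langle u,\Psi\rangle\|_t\le\sqrt3R^2/(2L)+L\varepsilon\le1/(8\kappa).$$
Take $u$ parallel to $h-h'$ and use (7.2). This yields the gauge bound
$$\|P^h-P^{h'}\|\ge|h-h'|/8. \tag{7.11}$$

Now let $h=\theta-t$, with $|h|\le1/\kappa$. Fix $\tilde E$, put $F=\tilde Eg(\langle u,\Psi\rangle)$, and let $f$ be $F$ truncated at $\pm L$. The univariate polynomials $L+q\pm g$ are nonnegative, hence sums of squares. Therefore $|F-f|\le\tilde Eq(\langle u,\Psi\rangle)$.

Since $(\tilde Eq)^2\le\tilde Eq^2$, inequality (7.10) gives $|(Q-P^h)(F-f)|\le3L\varepsilon$. Also $|(Q-P_\theta)f|\le2L\varepsilon$ and $|(P_\theta-P^h)f|\le L\kappa|h|^2$. Hence
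$$\|Q-P^h\|\le5L\varepsilon+L\kappa|h|^2 .$$

Let $\hat h$ minimize $\|Q-P^{h'}\|$ over $|h'|\le1/\kappa$, to accuracy $\varepsilon$. This is a convex program of size $(kd)^{O(k)}$ whose coefficients can be estimated. The triangle inequality argument of Donoho and Liu, with (7.11), gives
$$|\hat h-h|\le(80L+8)\varepsilon+16L\kappa|h|^2 .$$
Take $r_0=1/(32L\kappa)$, and replace $t$ by $t+\hat h$ a total of $O(\log(1/\varepsilon))$ times. $\square$

**Proof of Proposition 1.1.** Assume $K\ge1$. By (2.1) and the monotonicity assumption, $P_t(\langle u,S\rangle\langle u,s_t\rangle)\ge1/K$ for unit $u$. Simulation, with a coordinatewise median of means, estimates $m(t)$ to any constant accuracy with high probability. Take $|\hat m-m(t)|\le1$ and apply Lemma 7.1 to $\langle u,S-\hat m\rangle/\sqrt{2K}$. Since the score has mean zero, this gives computable tests.

It remains to find a starting value. The mean of a distribution with covariance at most $KI$ can be estimated in polynomial time with error $O(\sqrt{K\varepsilon_1})$ at any sufficiently small level $\varepsilon_1$ (Diakonikolas et al., 2017; Steinhardt, Charikar and Valiant, 2018). Let $y$ be such an estimate of $m(\theta)$, with its success probability raised as in the proof of Theorem 4.4.

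By (2.1), $m$ is Lipschitz on $\Theta$ with constant $\lambda=2\kappa\sqrt K$. With $\eta=1/(K\lambda^2)$ and $\Pi$ the projection onto $\Theta$,
$$|\Pi(t-\eta(m(t)-y))-\theta|\le\bigl(1-(K\lambda)^{-2}\bigr)^{1/2}|t-\theta|+\eta|y-m(\theta)| .$$
Iterate this map, evaluating $m$ by simulation. If $\varepsilon_1$ is a small enough constant, $O(\log(2d))$ steps reach a point within $r_0$ of $\theta$. Proposition 4.3(a) completes the proof. $\square$
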